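# Exact Sensitivity Radii for Active Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active reinforcement learning ranks the state/action pairs of a Markov Decision Process (MDP) by how far their transition probabilities can move before the planned policy stops being optimal. Epshteyn, Vogel and DeJong showed how to approximate this radius at a logarithmic rate in acyclic MDPs with two successors per action. We compute it exactly in every finite discounted MDP. Two linear programs per state suffice for all pairs, and the problem is strongly polynomial if the MDP is acyclic or the discount factor is fixed. We then let many pairs vary together. If the policy uses $k$ of them and each has its own error allowance, the radius is found to accuracy $\epsilon$ in time $2^k$ times a polynomial in the input length and $\log(1/\epsilon)$. The base 2 is optimal under the Strong Exponential Time Hypothesis. If the pairs share one Euclidean allowance, the problem is NP-hard already for two pairs.

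## 1. Introduction

An agent with an approximate model of its environment must decide which parts of that model to check. A delivery robot may be badly wrong about how often one door jams and still choose the best route, while a small error about another door changes the route entirely. Epshteyn et al. (2008) measure this by the *sensitivity radius* of a state/action pair: the distance from its specified transition distribution to the nearest one under which the planned policy is suboptimal. Their agent explores the pairs with small radii first.

They estimate the radius by a variant of Newton's method that solves an MDP in each iteration. Their Theorem 6.1 says that, when utilities are linear in the perturbed distribution, the method reaches some boundary point of the region where the policy is optimal. Their main result, Theorem 6.2, concerns acyclic MDPs with at most two successors per pair. It gives accuracy $\epsilon$ after $O(\log\frac{M}{\gamma\epsilon(1-\alpha)})$ iterations, where $M$ bounds the rewards, $\gamma$ is a gap between policies and $\alpha$ is the discount factor. Cycles are not covered, so the guarantee excludes even a robot that may keep retrying a door.

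In this paper we remove both structural assumptions and the approximation error. However many successors a pair has, its distribution acts on the rest of the MDP through a single number. As a result, the radius is determined by at most two hyperplanes, which we compute exactly.

We also determine how far a logarithmic dependence on accuracy extends when several pairs are wrong at once. It survives when the error is the largest error of any one pair, at a cost of $2^k$ for $k$ pairs used by the policy. Unless P = NP, it fails for the joint Euclidean error of two pairs, even in acyclic MDPs with two successors. For that distance we give an approximation scheme for any fixed number of pairs, and a conditional lower bound with half its exponent.

## 2. Related Work

The closest work is that of Epshteyn et al. (2008), and we know of no later general guarantee for their radius. Some special cases are related to classical results. If the policy must be optimal from every state, the question is one of ranging a basis of a linear program, as Tan and Hartman (2011) do for rewards. In irreducible average-reward MDPs, Burnetas and Katehakis (1997) use a half-space to describe the distributions that make a suboptimal action optimal. The radius considered here requires optimality only from a given initial distribution. A competing policy may then replan throughout the states that the agent never visits, so no single basis describes the region. Chan and Maaz (2024) give an exact sensitivity analysis of Markov reward processes, where there is no such replanning.

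For many uncertain pairs, certifying a bound on the regret of a policy is coNP-hard (Engelen et al., 2026; Song & Marrero, 2026). These papers also show that a worst-case loss can occur in the interior of a single row's uncertainty set. Engelen et al. observe that two given policies are easy to compare if they share no uncertain pair. We test a policy for optimality against all competitors, in time exponential only in the number of uncertain pairs it uses.

Several of our tools are borrowed. Replacing an action by a terminal payment is the retirement device of Whittle (1980). Lemma 7.1 adapts Rohn's (1989) convex hull theorem for interval linear systems to general sets of stochastic rows. Its rank-one step is the line theorem of Dadashi et al. (2019). Our two-pair lower bound uses the folding approximations of conics due to Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Pardalos and Vavasis (1991) showed that a quadratic term of constant rank can make optimization over a general polytope NP-hard. The additional difficulty here is to realize the instance as an MDP.

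## 3. Preliminaries

An MDP has a set $S$ of $n$ states, $m$ state/action pairs, rewards $R$, transition distributions $T_0(s,a)$, a discount factor $\alpha\in(0,1)$ and an initial distribution $D$. Action sets may depend on the state. The data are rational and $L$ denotes the input length in bits. An MDP is *acyclic* if its only cycle is the loop at an absorbing state with reward zero.

For a pair $e$, let $Next(e)$ be the support of $T_0(e)$. Given a set $E$ of pairs, a *model* $X$ assigns a distribution $X_e\in\Delta(Next(e))$ to each $e\in E$ and agrees with $T_0$ elsewhere. We write $V^\pi_X$ and $V^*_X$ for the value of a policy $\pi$ and the optimal value, and drop the subscript when $X=T_0$. Throughout, $\pi$ is a given deterministic policy with $D\cdot V^\pi=D\cdot V^*$. Its region of optimality is
$$C=\{X: D\cdot V^\pi_X=D\cdot V^*_X\}.$$

Following Epshteyn et al., we measure $\|X_e-T_0(e)\|$ in the Euclidean norm after omitting one designated coordinate. Define
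$$\rho_\infty(E)=\inf_{X\notin C}\max_{e\in E}\|X_e-T_0(e)\|,\qquad 
\rho_2(E)=\inf_{X\notin C}\Big(\sum_{e\in E}\|X_e-T_0(e)\|^2\Big)^{1/2},$$
with $\inf\emptyset=\infty$. For $E=\{e\}$ both equal the sensitivity radius $\rho(e)$. Computing a radius *to accuracy* $\epsilon\in(0,1)$ means reporting $\infty$ if it is infinite, and a number within $\epsilon$ of it otherwise.

Let $S_\pi$ be the set of states reachable from the support of $D$ under $\pi$ and $T_0$. In no model does $\pi$ leave $S_\pi$. We call the pairs $(s,\pi(s))$ with $s\in S_\pi$ *used*, and all other pairs *unused*. Some states of $S_\pi$ can become unreachable on the boundary of a simplex, so it is convenient to work with
$$\hat C=\{X: V^\pi_X=V^*_X\text{ on }S_\pi\}.$$

**Lemma 3.1.** *A convex set of models containing $T_0$ lies in $C$ if and only if it lies in $\hat C$. In particular $T_0\in\hat C$, and replacing $C$ by $\hat C$ changes none of the radii.*

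*Proof.* Clearly $\hat C\subseteq C$. Suppose $X\in C$ has the same supports as $T_0$. The difference $D\cdot(V^*_X-V^\pi_X)$ is the sum of the nonnegative gaps
$$V_X^*(s)-R(s,\pi(s))-\alpha X_{(s,\pi(s))}\cdot V_X^*,$$
weighted by the discounted visit counts of $\pi$. These counts are positive on $S_\pi$, so the gaps vanish there. Thus $V_X^*$ solves the Bellman equation of $\pi$ on $S_\pi$, and $X\in\hat C$.

Now let $X\notin\hat C$ belong to the convex set. Since $\hat C$ is closed, $(1-t)X+tT_0\notin\hat C$ for small $t>0$. This model has the supports of $T_0$, so it is outside $C$. The claim about radii follows by taking the convex set to be a ball. □

## 4. Exact Active RL Algorithm

In Sections 4–6, a single pair $e=(\hat s,\hat a)$ varies, and we identify $X$ with $X_e$.

For $q\in\mathbb R$, define the *stopped MDP* in which taking $e$ pays $q$ and ends the process. Let $V[q]$ be its optimal value and $V^\pi[q]$ the value of $\pi$. Neither depends on $X$ or $R(e)$. The vector $V^\pi[q]$ is affine in $q$, so the following constraints on $(q,v)\in\mathbb R\times\mathbb R^S$ are linear:
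$$
\begin{aligned}
v(s)&\ge R(s,a)+\alpha\,T_0(s,a)\cdot v &&\text{for }(s,a)\ne e,\\
v(\hat s)&\ge q,\\
v(s)&=V^\pi[q](s)&&\text{for }s\in S_\pi .
\end{aligned}\tag{1}
$$

The algorithm is as follows.

1. Find the infimum $q_-$ and the supremum $q_+$ of $q$ subject to (1).
2. Form the inequalities
$$R(e)+\alpha X\cdot V[q_-]\ge q_-,\qquad R(e)+\alpha X\cdot V[q_+]\le q_+,\tag{2}$$
omitting any whose endpoint $q_\pm$ is infinite.
3. For each inequality, compute the distance from $T_0(e)$ to the distributions that violate it.
4. Return the smaller distance, or $\infty$ if no distribution violates either.

## 5. Sensitivity of a Policy

The first lemma relates the stopped MDP to the perturbed one.

**Lemma 5.1.** *(a) The set $I=\{q: V[q]=V^\pi[q]\text{ on }S_\pi\}$ is the set of $q$ feasible in (1). Hence it is a closed interval.*

*(b) For each $X$, the maps*
$$q\mapsto R(e)+\alpha X\cdot V[q],\qquad q\mapsto R(e)+\alpha X\cdot V^\pi[q]$$
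*have unique fixed points $q^*(X)$ and $q^\pi(X)$. Each map exceeds $q$ to the left of its fixed point and is below $q$ to the right. Moreover, $V^*_X=V[q^*(X)]$ and $V^\pi_X=V^\pi[q^\pi(X)]$.*

*Proof.* (a) The first two lines of (1) are the Bellman inequalities of the stopped MDP. They are satisfied by $V[q]$, and any solution has $v\ge V[q]\ge V^\pi[q]$. So the third line can be met exactly when $q\in I$. A projection of a polyhedron onto a line is a closed interval.

(b) The payment $q$ is received at most once, so every policy's value is affine in $q$ with slopes in $[0,1]$. Thus $V[q]$ and $V^\pi[q]$ are nondecreasing and 1-Lipschitz in each coordinate, and both maps are $\alpha$-contractions. At a fixed point, the corresponding Bellman equation of the stopped MDP is that of the model $X$. □

The second lemma implements step 3.

**Lemma 5.2.** *Let $T$ be a distribution with full support on $d$ states, and let $v\cdot T\le c$. The squared distance from $T$ to the distributions $X$ with $v\cdot X>c$ can be computed with $O(d^2)$ rational operations on numbers of polynomial length.*

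*Proof.* If $\max_jv_j\le c$, the distance is infinite. Otherwise, taking the closure replaces $>$ by $\ge$. Eliminating the omitted coordinate turns the simplex into $P=\{x\ge0:\sum_j x_j\le1\}$ and the constraint into $y\cdot x\ge c'$, where $y\cdot T\le c'<\max_{x\in P}y\cdot x$.

For $\lambda\ge0$, the minimizer of $\|x-T\|^2-2\lambda\,y\cdot x$ over $P$ is
$$x_j(\lambda)=(T_j+\lambda y_j-\mu(\lambda))_+,\qquad 
\mu(\lambda)=\max\Big\{0,\ \max_{J\ne\emptyset}\frac{\sum_{j\in J}(T_j+\lambda y_j)-1}{|J|}\Big\}.$$
The continuous function $y\cdot x(\lambda)$ starts at $y\cdot T$ and tends to $\max_P y\cdot x$. It therefore takes the value $c'$, and at such a $\lambda$ the point $x(\lambda)$ is the nearest feasible point.

It remains to trace this path. The function $\mu$ is convex and $\mu(0)=0$. Hence $T_j+\lambda y_j-\mu(\lambda)$ is concave and initially positive, so a coordinate of $x(\lambda)$ that reaches zero stays zero. Similarly, $\sum_j(T_j+\lambda y_j)_+$ is convex and initially below 1. So $\mu$ is zero until this sum reaches 1, and positive afterwards. In that second phase, the maximum defining $\mu$ is attained at the support of $x(\lambda)$. The path thus has at most $d+1$ linear pieces. Each piece and its endpoint are computed from the data and the current support in $O(d)$ operations. □

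## 6. Correctness and Complexity

We can now describe the region of optimality in an arbitrary MDP.

**Theorem 6.1.** *For every MDP, initial distribution and pair $e$, the set $\hat C$ consists exactly of the distributions satisfying (2). The algorithm of Section 4 returns $\rho(e)$.*

*Proof.* Suppose $e$ is used, so that $Next(e)\subseteq S_\pi$. We claim that $X\in\hat C$ if and only if $q^\pi(X)\in I$.

If $X\in\hat C$, then
$$q^*(X)=R(e)+\alpha X\cdot V_X^*=R(e)+\alpha X\cdot V_X^\pi=q^\pi(X).$$
By Lemma 5.1(b), this common value lies in $I$. Conversely, let $q=q^\pi(X)\in I$. Then $X\cdot V[q]=X\cdot V^\pi[q]$, so $q$ is also the fixed point $q^*(X)$. Hence $V_X^*=V[q]=V^\pi[q]=V_X^\pi$ on $S_\pi$, which proves the claim.

Since $T_0\in\hat C$, the interval $I$ is nonempty. By Lemma 5.1(b), the condition $q_-\le q^\pi(X)\le q_+$ is (2) with $V^\pi[q_\pm]$ in place of $V[q_\pm]$. Finite endpoints belong to $I$, so these vectors agree on $Next(e)$.

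Now suppose $e$ is unused. On $S_\pi$, both $V^\pi[q]$ and $V^\pi_X$ equal $V^\pi$. Hence $X\in\hat C$ if and only if $q^*(X)\in I$. Again $I$ is nonempty, and Lemma 5.1(b) turns this condition into (2).

The last assertion follows from Lemma 3.1. □

The stopped MDP does not depend on $R(e)$. Consequently, fixing $X=T_0(e)$ and solving (2) for $R(e)$ also gives the exact interval of rewards over which $\pi$ stays optimal.

**Theorem 6.2.** *In every MDP, each $\rho(e)^2$ is rational or infinite. Given $\pi$ and $V^*$, all $m$ of these numbers can be computed exactly:*

1. *by solving at most $2n$ linear programs, each with at most $n+1$ variables and $m+n$ constraints, and performing $O(n^2m)$ further arithmetic operations;*
2. *with $O(n^2m)$ arithmetic operations alone, if $S_\pi=S$;*
3. *in strongly polynomial time, if the MDP is acyclic or $\alpha$ is fixed.*

*Proof.* Rationality follows from Theorem 6.1 and Lemma 5.2. That lemma also bounds the total cost of step 3 by $O(n^2m)$.

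*Part 1.* Let $T_0^\pi$ be the transition matrix of $\pi$ on $S_\pi$, and compute $G=(\mathrm{Id}-\alpha T_0^\pi)^{-1}$ once. For the used pair at $\hat s$, substitution in the Bellman equation gives
$$V^\pi[q]=V^\pi+(q-V^\pi(\hat s))\,G(\cdot,\hat s)/G(\hat s,\hat s)\quad\text{on }S_\pi.$$
Two linear programs give $q_\pm$, and this formula gives $V[q_\pm]$ on $Next(e)$.

For an unused pair, $V^\pi[q]$ is constant on $S_\pi$, while $V[q]\ge V^\pi[q]$ is nondecreasing. So $q_-=-\infty$. To find $q_+$, take $q\ge V^*(\hat s)$ and let $w$ be the optimal value when $\hat s$ is made terminal with payment $q$. Then $w=V^*$ at $q=V^*(\hat s)$, and in general $w\le V^*+q-V^*(\hat s)$. Every action $a$ at $\hat s$ therefore satisfies
$$R(\hat s,a)+\alpha T_0(\hat s,a)\cdot w\le V^*(\hat s)+\alpha(q-V^*(\hat s))\le q .$$
Thus $w=V[q]$, whichever action at $\hat s$ is stopped. It follows that $q_+\ge V^*(\hat s)$, and that all unused pairs at $\hat s$ share the same $q_+$ and $V[q_+]$.

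If $\hat s\in S_\pi$, then $w(\hat s)=q$ forces $q_+=V^*(\hat s)$ and $V[q_+]=V^*$, so the unused pairs need no program. If $\hat s\notin S_\pi$, one program gives $q_+$ and another gives $V[q_+]$. Each state therefore needs at most two programs.

*Part 2.* If $S_\pi=S$, the last line of (1) determines $v$. What remains is $m$ inequalities in the single variable $q$. These are formed and solved in $O(nm)$ operations per state.

*Part 3.* We apply parametric search (Megiddo, 1979). As the MDP solver, use backward induction in the acyclic case and Howard's policy iteration otherwise. The latter terminates in $O(\frac m{1-\alpha}\log\frac n{1-\alpha})$ iterations for any rewards (Hansen et al., 2013). On the stopped MDP, each comparison made by either solver tests the sign of an affine function of $q$ whose coefficients have polynomial length.

Simulate the solver at a symbolic $q$ just above $q_+$, or at arbitrarily large $q$ if $q_+=\infty$. To resolve a comparison with root $p$, it suffices to know whether $p\le q_+$. By the proof of Theorem 6.1, $q_0=R(e)+\alpha T_0(e)\cdot V^*$ lies in $I$. So $p\le q_+$ exactly when $p\le q_0$ or $p\in I$, which one ordinary run of the solver decides.

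The simulation returns a policy $\sigma$ that is optimal in every state on an interval immediately above $q_+$, or for all large $q$. If $q_+=\infty$, the affine function $V^\sigma[q]-V^\pi[q]$ vanishes identically on $S_\pi$. Otherwise one of its coordinates in $S_\pi$ is not identically zero, and by continuity its root is $q_+$. The endpoint $q_-$ is found symmetrically, and further runs of the solver give $V[q_\pm]$. □

In particular, on the class treated by Epshteyn et al., the answer is exact and the number of operations does not depend on $M$, $\gamma$, $\epsilon$ or $\alpha$.

## 7. Active RL with Several Uncertain Pairs

Errors that are harmless separately may change the optimal policy when they occur together. We now allow any set $E$ of pairs, and let $k$ be the number of used pairs in it.

For $e\in E$, let $P_e\subseteq\Delta(Next(e))$ be a compact convex set containing $T_0(e)$. Put $P_e=\{T_0(e)\}$ for $e\notin E$, and
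$$P=\prod_eP_e,\qquad \mathcal V=\{V^\pi_X|_{S_\pi}:X\in P\}.$$
A *pattern* $\tau$ assigns to each used pair in $E$ an operation $\tau_e\in\{\max,\min\}$. For the other used pairs the two operations agree. Each pattern defines a maximum-norm $\alpha$-contraction of $\mathbb R^{S_\pi}$:
$$(\Gamma_\tau v)(s)=R(e)+\alpha\,\tau_e\{Y\cdot v:Y\in P_e\},\qquad e=(s,\pi(s)).$$
Let $v^\tau$ be its fixed point.

**Lemma 7.1.** *The convex hull of $\mathcal V$ is the convex hull of the $2^k$ points $v^\tau$.*

*Proof.* Choosing rows that attain the optima at $v^\tau$ shows that $v^\tau\in\mathcal V$. Since $\mathcal V$ is compact, it suffices to show that each extreme point $v$ of its hull is some $v^\tau$. Such a point belongs to $\mathcal V$, say $v=V_X^\pi|_{S_\pi}$.

Fix a used pair $e=(s,\pi(s))$. Let $g=(\mathrm{Id}-\alpha T_X^\pi)^{-1}\mathbf 1_s$, where $T^\pi_X$ is the transition matrix of $\pi$ on $S_\pi$ and $\mathbf 1_s$ is the unit vector at $s$. Then $g\ge0$ and $g(s)=1+\alpha X_e\cdot g$. Every other coordinate is at most $\alpha\max g$, so $g(s)=\max g\ge1$.

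Replace $X_e$ by $Y\in P_e$ and call the new value $v'$. Subtracting the Bellman equations gives $v'=v+\theta g$ with $\theta=\alpha(Y-X_e)\cdot v'$. Hence
$$\theta=\frac{\alpha(Y-X_e)\cdot v}{g(s)-\alpha Y\cdot g},$$
and the denominator is positive. If $X_e$ neither maximized nor minimized $Y\cdot v$ over $P_e$, both signs of $\theta$ would occur, and $v$ would not be extreme. This holds for every used pair, so $v=\Gamma_\tau v$ for some $\tau$. □

Unused pairs need no enumeration. Let $K$ be the convex set of vectors in $\mathbb R^{S_\pi}$ that extend to some $w\in\mathbb R^S$ with
$$w(s)\ge R(s,a)+\alpha Y\cdot w\quad\text{for all unused }(s,a)\text{ and all }Y\in P_{(s,a)}.\tag{3}$$

**Lemma 7.2.** *$P\subseteq C$ if and only if $v^\tau\in K$ for every pattern $\tau$.*

*Proof.* By Lemmas 3.1 and 7.1, it suffices to show that $P\subseteq\hat C$ if and only if $\mathcal V\subseteq K$.

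Let $X\in P$, and suppose $w$ extends $V_X^\pi|_{S_\pi}$ and satisfies (3). Then $w$ satisfies all Bellman inequalities of $X$, those of used pairs with equality. So $w\ge V^*_X$ and $X\in\hat C$.

Conversely, suppose $P\subseteq\hat C$ and let $X\in P$. Let $w$ be the unique solution of
$$w(s)=\max_a\max_Y\,\{R(s,a)+\alpha Y\cdot w\},$$
where $Y=X_{(s,a)}$ for used pairs and $Y$ ranges over $P_{(s,a)}$ for unused ones. Then $w$ satisfies (3). Choosing maximizing rows gives $X'\in P$ with $w=V^*_{X'}$. On $S_\pi$ we have $w=V^\pi_{X'}=V^\pi_X$, as required. □

To make this test efficient, we use two known results.

* **Optimization from separation** (Grötschel et al., 1988, Chapter 6). Suppose a rational polyhedron is given by a separation oracle and a bound on the length of each defining inequality. Then emptiness and linear optimization are solvable exactly in oracle-polynomial time. For a nonempty polytope, an optimal vertex can be returned.
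* **Fixed points of contractions** (due to OpenAI, see Fearnley, 2026; we use the form stated by Suilen & Pérez, 2026, Theorem 10). Let $f:[-1,1]^n\to[-1,1]^n$ be a $(1-2^{-b})$-contraction in the maximum norm, given by an oracle that evaluates it at dyadic points to any requested precision. A point within $2^{-p}$ of its fixed point can be found deterministically in oracle time polynomial in $n+b+p$.

The second result is recent and serves only to control the dependence on $\alpha$. Using value iteration instead multiplies the bounds below by a polynomial in $1/(1-\alpha)$.

**Theorem 7.3.** *For every MDP and every set $E$ containing $k$ used pairs:*

1. *If the $P_e$ are polytopes given by rational inequalities, one can decide whether $P\subseteq C$ in time $2^k\operatorname{poly}(L)$.*
2. *The radius $\rho_\infty(E)$ can be computed to accuracy $\epsilon$ in time $2^k\operatorname{poly}(L,\log(1/\epsilon))$.*
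3. *For fixed $|E|$, the radius $\rho_2(E)$ can be computed to accuracy $\epsilon$ in time $\epsilon^{-(|E|-1)}\operatorname{poly}(L,\log(1/\epsilon))$.*

*Proof.* We prove part 1 assuming only that each $P_e$ has a polynomial-time separation oracle and inequalities of polynomial length. Each $\Gamma_\tau$ can then be evaluated in polynomial time. It maps the cube of radius $(1+\max|R|)/(1-\alpha)$ into itself, so after rescaling we can approximate $v^\tau$ to polynomially many bits.

The vector $v^\tau$ is the value of $\pi$ in a model whose rows are vertices of the $P_e$. By Cramer's rule, its denominators are at most $2^p$ for a known polynomial $p$. An approximation within $2^{-2p-2}$ therefore yields it exactly by continued fractions, as in Suilen and Pérez (2026).

Finally, $v^\tau\in K$ is a linear feasibility problem in $w$. Only vertices $Y$ are needed in (3), and a violated inequality is found by maximizing $Y\cdot w$ over each $P_e$. Lemma 7.2 completes part 1.

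For the other parts we replace balls by polytopes. Let $\theta$ be the reciprocal of a positive integer, let $\delta=\theta/n$, and put
$$\varphi(t)=\max\{2ct-c^2:c\in\delta\mathbb Z\cap[-1,1]\}.$$
Then $t^2-\delta^2\le\varphi(t)\le t^2$ on $[-1,1]$. Define
$$P_e(r)=\Big\{Y\in\Delta(Next(e)):\sum_j\varphi\big(Y_j-T_0(e)_j\big)\le r^2\Big\},$$
where the sum skips the omitted coordinate. Within the simplex, this polytope contains the ball of radius $r$ and lies in the ball of radius $r+\theta$. Separation amounts to rounding each argument of $\varphi$ to the nearest grid point.

Say that a vector $(r_e)_{e\in E}$ with entries in $\theta\mathbb Z\cap[0,2]$ *fails* if $\prod_{e\in E}P_e(r_e)\not\subseteq C$. Failure is monotone in the vector, and is decided in time $2^k\operatorname{poly}(L,\log(1/\theta))$. The radii are infinite exactly when $(2,\dots,2)$ does not fail.

Rounding up the row distances of any $X\notin C$ gives a failing vector. Conversely, a failing vector gives an $X\notin C$ with row distances at most $r_e+\theta$. Hence the least $r$ for which $(r,\dots,r)$ fails is within $\theta$ of $\rho_\infty(E)$. Bisection with $\theta=1/\lceil1/\epsilon\rceil$ proves part 2.

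Likewise, the least Euclidean norm of a failing vector is within $\theta\sqrt{|E|}$ of $\rho_2(E)$. Take $\theta=1/\lceil|E|/\epsilon\rceil$, enumerate all coordinates but one, and bisect on the last. This proves part 3. □

## 8. Lower Bounds

Fix any rational $\alpha\in(0,1)$. Every MDP in this section is acyclic, has one initial state, and has at most two actions per state and two successors per pair. All pairs in $E$ are used, so $|E|=k$. We use the following consequence of the Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi, 2001): for no $\delta>0$ is satisfiability of CNF formulas on $N$ variables decidable in time $(2-\delta)^N$ times a polynomial in the formula length.

A *convex circuit* is a list of functions $f_1,\dots,f_J$. Each $f_j$ is a rational affine function, or $\max(f_a,f_b)$, or $\lambda f_a+\mu f_b$, where $a,b<j$ and $\lambda,\mu\ge0$ are rational. The circuit computes $f_J$.

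**Lemma 8.1.** *From a convex circuit computing $F:\mathbb R^k\to\mathbb R$ with $F(0)<0$, one can construct in polynomial time an MDP, an optimal policy $\pi$, and $k$ used pairs with rows $(\frac12+x_i,\frac12-x_i)$, such that $T_0$ corresponds to $x=0$ and*
$$C=\{x\in[-\tfrac12,\tfrac12]^k:F(x)\le0\}.$$

*Proof.* We first remove negative coefficients of $x$. Let $\sigma=\sum_ix_i$, and let $\Lambda\ge2$ be an integer at least twice the absolute value of every coefficient in the circuit. Put $\tilde f_j=f_j+\Lambda^j\sigma$. If $f_j$ is one of the affine entries, $\tilde f_j$ is a constant plus a nonnegative combination of the $x_i$. In the other two cases, $\tilde f_j$ equals
$$\max\big(\tilde f_a+(\Lambda^j-\Lambda^a)\sigma,\ \tilde f_b+(\Lambda^j-\Lambda^b)\sigma\big)
\quad\text{or}\quad
\lambda\tilde f_a+\mu\tilde f_b+(\Lambda^j-\lambda\Lambda^a-\mu\Lambda^b)\sigma ,$$
and all the coefficients shown are nonnegative. Therefore
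$$\max(\tilde f_J,\Lambda^J\sigma)=\Lambda^J\sigma+\max(F,0)\tag{4}$$
is obtained from constants and the $x_i$ by polynomially many operations $\max(\lambda g,\mu g')$ and $\frac12(\lambda g+\mu g')$. The weights are nonnegative and of polynomial length, and $\sigma$ is formed without maxima. Give the constants and the $x_i$ level 0, and give the $j$th operation level $j$. Let $W\ge1$ bound the weights, and put $\beta=\alpha^2/W$.

For each function $g$ of level $j$ we build a state with optimal value $\beta^jg$. A constant is a state that pays that constant and moves to the absorbing state. All other rewards are zero. The state for $x_i$ moves to the constants $\pm1/(2\alpha)$ with probabilities $\frac12\pm x_i$.

An operation of level $j$ gets a main state and two auxiliary states. For an argument $g$ with level $i$ and weight $\lambda$, the auxiliary state moves to the state of $g$ with probability $\lambda\beta^{j-i}/\alpha^2\le1$, and is absorbed otherwise. Its value is $\lambda\beta^jg/\alpha$. The main state chooses between the two auxiliary states for a maximum, and tosses a fair coin for an average. It has the required value.

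Start at the main state of the final operation (4), and let $\pi$ select $\Lambda^J\sigma$. It meets no further choices and reaches every $x_i$. Its loss is a positive constant times $\max(F(x),0)$. □

For a CNF formula with $\ell$ nonempty clauses and a point $\xi\in[0,1]^N$, give the two literals of variable $i$ the values $\xi_i$ and $1-\xi_i$. Let $\Phi(\xi)$ be the average over clauses of the largest literal value. This function is convex, so its maximum is attained at a Boolean point. The maximum is 1 if the formula is satisfiable, and at most $1-1/\ell$ otherwise.

**Theorem 8.2.** *Under SETH, for no $\delta>0$ can one decide whether $\rho_\infty(E)$ is finite in time $(2-\delta)^k\operatorname{poly}(L)$. Thus the base 2 in parts 1 and 2 of Theorem 7.3 is optimal.*

*Proof.* Apply Lemma 8.1 with $k=N$ and $F(x)=\Phi(\frac12\mathbf 1+x)-1+\frac1{3\ell}$. We have $F(0)<0$, and $F$ is positive somewhere on the cube exactly when the formula is satisfiable. □

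With a fixed number of pairs, many Boolean variables must be stored in one real number. The next lemma does this within a convex circuit, by adding the formula as a small perturbation to an approximate parabola.

**Lemma 8.3.** *Fix integers $k\ge2$ and $b\ge1$, and let $B=2^{b+1}-1$. Given a formula with $\ell$ clauses and $(k-1)bd$ variables, put $\zeta=B^{-2d}/\ell$. One can construct in polynomial time a convex circuit computing $H:\mathbb R^{k-1}\to\mathbb R$ such that:*

* *$H(t)\le\|t\|^2+\zeta$ for all $t$;*
* *if the formula is satisfiable, equality holds at some $t\in[-1,1]^{k-1}$;*
* *if it is unsatisfiable, $H(t)\le\|t\|^2$ for all $t$.*

*Proof.* We begin with one real variable. For $0\le j<B$, let $c_j=-1+(2j+1)/B$, and let *cell* $j$ consist of the reals for which $c_j$ is a nearest center. The two outer cells are unbounded. On cell $j$ define
$$z(t)=(-1)^jB(t-c_j),\qquad g(t)=2c_jt-c_j^2=t^2-B^{-2}z(t)^2 .$$
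Both functions are continuous. Put $t_0=t$, $t_{i+1}=z(t_i)$ and $\eta=B^{-2d}$. Telescoping gives
$$Q(t):=\sum_{i=0}^{d-1}B^{-2i}g(t_i)=t^2-\eta\,t_d^2.\tag{5}$$
For $1\le h\le b$, let $\psi_h$ be the continuous function that equals the $h$th bit of $j$ on cell $2j$ and is affine on each odd cell. Its values lie in $[0,1]$, and its slopes have absolute value at most $B/2$.

*Claim.* For $0\le i^*<d$ and $\psi\in\{0,\psi_h,1-\psi_h\}$, the function $Q(t)+\eta\psi(t_{i^*})$ has a convex circuit with $O(Bd)$ entries of polynomial length.

To prove this, let $g_{i^*}=g+\eta B^{2i^*}\psi$, and let $g_i=g$ for $i\ne i^*$. For $0\le i\le d$, set
$$\mu_i=(2B)^{i-d},\qquad\lambda_i=2-\mu_i,\qquad 
A_i=\sum_{j<i}B^{-2j}g_j(t_j),\qquad A_i^\pm=A_i\pm\lambda_iB^{-2i}t_i .$$
We construct $A_i^+$ and $A_i^-$ together by induction. For $i=0$ they are affine. For the inductive step,
$$A_{i+1}^\pm=A_i+B^{-2i}f^\pm(t_i),\qquad\text{where } f^\pm=g_i\pm\lambda_{i+1}B^{-2}z .$$
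On cell $j$, the slope of $f^\pm$ is $2c_j\pm(-1)^j\lambda_{i+1}/B$, plus a term of absolute value at most
$$\tfrac12\eta B^{2i+1}=\tfrac12B^{1-2(d-i)}\le\mu_i .$$
Since $\mu_{i+1}/B=2\mu_i$, the slope increases from each cell to the next by at least
$$4/B-2\lambda_{i+1}/B-2\mu_i=2\mu_i>0 .$$
Its absolute value is at most
$$2-2/B+\lambda_{i+1}/B+\mu_i=\lambda_i .$$
So $f^\pm$ is the maximum of $B$ affine functions with slopes in $[-\lambda_i,\lambda_i]$. For each such affine function $f$, the expression $A_i+B^{-2i}f(t_i)$ is a constant plus a convex combination of $A_i^+$ and $A_i^-$. Thus $O(B)$ further entries produce $A_{i+1}^\pm$. Finally, $\frac12(A_d^++A_d^-)=Q(t)+\eta\psi(t_{i^*})$, which proves the claim.

Now let $t=(t^{(1)},\dots,t^{(k-1)})$. Index the Boolean variables by triples $(\nu,i,h)$ with $1\le\nu<k$, $0\le i<d$ and $1\le h\le b$. Put $\xi_{\nu,i,h}(t)=\psi_h(t^{(\nu)}_i)$, and define
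$$H(t)=\sum_\nu Q(t^{(\nu)})+\eta\big(\Phi(\xi(t))-1+1/\ell\big).$$
By the claim, $\sum_\nu Q(t^{(\nu)})$ plus $\eta$ times any literal value has a convex circuit. Taking maxima within clauses, averaging, and adding a constant gives a circuit for $H$. Both upper bounds follow from (5) and the bounds on $\Phi$.

Given a satisfying assignment, choose each coordinate backwards. Start with $t_d=0$, and put $t_i=c_{2j}+t_{i+1}/B$, where $j$ encodes the $b$ bits assigned to that coordinate and level. Then $t_i$ lies in $[-1,1]$ and in cell $2j$, and $z(t_i)=t_{i+1}$. At the resulting point $\Phi=1$ and $\sum_\nu Q(t^{(\nu)})=\|t\|^2$, so $H(t)=\|t\|^2+\zeta$. □

**Theorem 8.4.** *For every fixed $k\ge2$, deciding whether $\rho_2(E)<\frac12$ is NP-hard. Unless P = NP, the radius $\rho_2(E)$ cannot be computed to accuracy $\epsilon$ in time $\operatorname{poly}(L,\log(1/\epsilon))$. Under SETH, it cannot be computed in time $\epsilon^{-\theta}\operatorname{poly}(L)$ for any $\theta<(k-1)/2$.*

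*Proof.* Given a formula on $N$ variables, take $d=\lceil N/((k-1)b)\rceil$, add dummy variables, and construct $H$. Replace each affine entry $a\cdot t+a_0$ of its circuit by $a\cdot u+a_0w$. The resulting function satisfies $\tilde H(u,w)=wH(u/w)$ for $w>0$, and $\tilde H(0,0)=0$. For $x=(u,y)\in\mathbb R^{k-1}\times\mathbb R$, put
$$w=\tfrac12+y,\qquad F(x)=\tilde H(u,w)-(1-w).$$
Then $F(0)=\frac12(H(0)-1)<0$, so Lemma 8.1 applies.

Suppose the formula is unsatisfiable. The ball $\|x\|\le\frac12$ is the set where $\|u\|^2\le w(1-w)$. At its points with $w>0$ we have $\tilde H(u,w)\le\|u\|^2/w\le1-w$. At its one point with $w=0$ we have $F=-1$. Hence $\rho_2(E)\ge\frac12$.

Suppose the formula is satisfiable, and take $t\in[-1,1]^{k-1}$ with $H(t)=\|t\|^2+\zeta$. Along the ray $u=wt$ with $w>0$,
$$F=w(1+\|t\|^2+\zeta)-1 .$$
This is positive for $w>w^*:=1/(1+\|t\|^2+\zeta)$, and $w^*\ge1/(k+1)$. At $w=w^*$,
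$$\|x\|^2=(w^*)^2(1+\|t\|^2)-w^*+\tfrac14=\tfrac14-\zeta(w^*)^2 .$$
Points just beyond $w^*$ are therefore valid models outside $C$, and
$$\rho_2(E)\le\tfrac12-\zeta/(k+1)^2 .$$

Accuracy $\epsilon=\zeta/(3(k+1)^2)$ separates the two cases, and $\log(1/\epsilon)$ is polynomial in the formula length. Taking $b=1$ proves the first two assertions.

For the last, we may assume $\theta>0$. Since $B<2^{b+1}$,
$$\epsilon^{-\theta}=O\Big(\ell^{\theta}\,2^{\,N\frac{2\theta}{k-1}\left(1+\frac1b\right)}\Big).$$
If $\theta<(k-1)/2$, a sufficiently large constant $b$ makes the coefficient of $N$ smaller than 1. This contradicts SETH. □

## 9. Conclusions

The sensitivity radius of active reinforcement learning can be computed exactly in polynomial time in every finite discounted MDP. For simultaneous errors measured pair by pair, the logarithmic dependence on accuracy persists, with a factor $2^k$ whose base is optimal under SETH. For joint Euclidean errors, the boundary between polynomial time and NP-hardness lies between one pair and two.

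One quantitative gap remains. For $k\ge2$ pairs with a shared Euclidean allowance, our bounds place the exponent of $1/\epsilon$ between $(k-1)/2$ (under SETH) and $k-1$, and we do not determine it. Our results concern the computation of the radii, and make no claim about the sample efficiency of exploring in the order they prescribe.
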